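\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{alg}[thm]{Algorithm}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cK}{\mathcal K}
\newcommand{\cU}{\mathcal U}
\newcommand{\cW}{\mathcal W}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bH}{\mathbf H}
\newcommand{\bV}{\mathbf V}
\newcommand{\bx}{\mathbf x}
\newcommand{\one}{\mathbf 1}

\title{How far beyond linear subspaces: Sharp rates for quadratic and polynomial manifolds on BV and Sobolev classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

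\begin{abstract}
Quadratic manifolds are used in model order reduction to overcome slowly decaying Kolmogorov widths, but the known bounds leave open how much they gain on infinite-dimensional classes of states. We determine, up to constant factors, the least worst-case $L^2$ error of $r$-dimensional polynomial manifolds of any fixed degree $p$ on two families of classes on the unit cube: bounded functions of bounded variation (BV), and integer-order Sobolev balls in $W^{s,q}$, $1\le q\le2$, that embed compactly in $L^2$. In one space dimension, quadratic manifolds improve the BV rate from $r^{-1/2}$ to $r^{-1}$. In dimension $d\ge2$ the BV rate is $r^{-1/(2(d-1)+2/p)}$, so each degree has a barrier of its own. We then attain the one-dimensional rate with a reduced system. Every exponentially stable single-input linear system with an admissible control operator has a model of order at most $r$, with quadratic dynamics and a quadratic decoder, whose state error is $O(1/r)$ uniformly in time and over all inputs with bounded amplitude and bounded variation per unit time. For the advection equation this rate is optimal. The model contains an autonomous oscillator with a prescribed initial state, and we do not bound the size of its coefficients.
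\end{abstract}

\noindent\textbf{Keywords:} Quadratic manifolds; Model order reduction; Kolmogorov $n$-width; Nonlinear widths; LTI systems; Transport-dominated problems

\section{Introduction}

Model order reduction replaces a large dynamical system by a reduced-order model (ROM) with a small number $r$ of states. Classical methods reconstruct the full state in a fixed subspace \cite{ABG}, so their accuracy is limited by the Kolmogorov width of the solution set. For linear time-invariant (LTI) systems with inputs of bounded energy, the relevant widths are the Hankel singular values \cite{UG}. For advection and wave problems with moving fronts, the widths decay only like $r^{-1/2}$ \cite{OR,GU}. This is known as the Kolmogorov barrier.

Many nonlinear methods have been designed to get past it; see the survey \cite{HPU}. Quadratic manifolds \cite{BF,GWW,SP} are among the simplest, since the decoder consists of two matrices and the reduced operators can be precomputed. Recently, Padhi and Gugercin \cite{PG} gave them a system-theoretic construction based on nonlinear moment matching \cite{Ast}. Their quadratic ROM of order $r$ reproduces steady states that contain on the order of $r^2$ frequencies. The guarantee concerns the $r$-parameter family of inputs produced by a chosen signal generator. It raises a basic question: \emph{can $r$ quadratic states do the work of $r^2$ linear ones on a fixed, infinite-dimensional class of inputs?}

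Existing approximation theory does not answer even the static form of this question. Buchfink, Glas and Haasdonk \cite{BGH} introduced the width of a set with respect to polynomial manifolds of degree $p$. They placed it between the Kolmogorov widths of orders $r$ and $\binom{r+p}{p}$. For $p=2$ this allows anything from no gain to a doubled exponent. Warren's sign-counting argument \cite{War} gives lower bounds whose exponent does not depend on $p$. Aghili et al.\ \cite{ABMP} justify quadratic decoders locally for smooth problems with finitely many parameters. Manifold widths \cite{DHM} and stable manifold widths \cite{CDPW} describe what general continuous or Lipschitz decoders can achieve, but their upper bounds do not produce decoders of fixed degree.

In this paper we find the exact rates for the standard classes of functions with fronts and local singularities, and we answer the question above affirmatively for inputs of bounded variation. To our knowledge, these are the first matching bounds for polynomial manifolds of degree $p\ge2$ on smoothness classes where nonlinear approximation has a better rate than linear approximation. Our contributions are as follows.

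\begin{itemize}
\item Theorem~\ref{thm:static} establishes the rates in Table~\ref{tab}, without logarithmic losses. The upper bounds use continuous encoders, and the lower bounds hold for all encoders. The main step shows that a manifold of degree $p$ can carry out $p-1$ rounds of adaptive mesh refinement at a constant-factor cost in dimension.

\item The lower bounds reveal a barrier stronger than that of \cite{BGH}. For bounded BV functions in two dimensions, the bound in \cite{BGH} allows quadratic manifolds the rate $r^{-1/2}$, whereas the true rate is $r^{-1/3}$.

\item Theorem~\ref{thm:dynamic} constructs a ROM with quadratic dynamics, a quadratic decoder and state error $O(1/r)$. It applies to every exponentially stable single-input system with an admissible control operator, and to all inputs with bounded amplitude and bounded variation per unit time. For advection, accuracy $\varepsilon$ therefore takes $\Theta(\varepsilon^{-1})$ quadratic states, while linear models need at least a constant times $\varepsilon^{-2}$ (Corollary~\ref{cor:adv}). This is a result about order. The ROM is not obtained by projection, it contains an oscillator that must be initialized as prescribed, and its coefficients may be very large.
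\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Class on $(0,1)^d$ & Linear & Quadratic & Degree $p$\\
\midrule
$BV\cap L^\infty$, $d=1$ & $1/2$ & $1$ & $\min\{p/2,1\}$\\
$BV\cap L^\infty$, $d\ge2$ & $1/(2d)$ & $1/(2d-1)$ & $1/(2(d-1)+2/p)$\\
$W^{s,q}$, $s\in\mathbb N$, $1\le q\le2$ & $\kappa$ & $\min\{2\kappa,s/d\}$ & $\min\{p\kappa,s/d\}$\\
\bottomrule
\end{tabular}
\caption{The exponent $a$ for which the optimal $L^2$ error on the unit ball is of order $r^{-a}$. Here $\kappa=s/d-1/q+1/2>0$. The linear column is classical.}
\label{tab}
\end{table}

Section~\ref{sec:back} introduces the widths and the model classes, and Section~\ref{sec:rom} defines the reduced system. Section~\ref{sec:static} proves the sharp rates, and Section~\ref{sec:dyn} constructs the quadratic dynamics. Section~\ref{sec:bench} applies the results to advection and wave equations.

\section{Background}\label{sec:back}

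This section fixes the notation, recalls the polynomial manifold width, and collects the local estimates that we need.

\subsection{Notation}
All spaces are real. We write $[k]=\{1,\dots,k\}$, $\otimes$ for the Kronecker product, and $\one_S$ for the indicator of $S$. An unmarked norm is the Euclidean, Hilbert space or induced operator norm. The relation $a\asymp b$ means $cb\le a\le Cb$ with positive constants independent of $r$. Dyadic cubes in $\Omega=(0,1)^d$ are open, and partitions are understood up to null sets.

\subsection{Polynomial manifold widths}

\begin{defi}[cf.\ \cite{BGH}]
For a bounded subset $\cK$ of a Hilbert space $X$, let
\[
\delta_{r,p}(\cK)=\inf_{\Phi}\ \sup_{x\in\cK}\ \inf_{z\in\R^r}\|x-\Phi(z)\|,
\]
where $\Phi:\R^r\to X$ ranges over polynomial maps of degree at most $p$.
\end{defi}

We call $\Phi$ the decoder, and a rule $z=E(x)$ an encoder. If $\cK=-\cK$, then $\delta_{r,1}(\cK)$ is the Kolmogorov width.

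\subsection{Model classes and local estimates}
We consider the following subsets of $L^2(\Omega)$:
\[
\cB_d=\{x:\|x\|_{L^\infty}\le1,\ |Dx|(\Omega)\le1\},\qquad
\cW=\Big\{x:\sum_{|a|\le s}\|\partial^ax\|_{L^q}^q\le1\Big\}.
\]
Here $|Dx|$ is the total variation measure, $s\ge1$ is an integer, $1\le q\le2$, and
\[
\kappa=s/d-1/q+1/2>0.
\]
Both sets are convex and symmetric. The set $\cB_d$ is compact in $L^2$, and $\cW$ is precompact.

For a dyadic cube $Q$, put $\mu(Q)=|Dx|(Q)$ if $x\in\cB_d$, and $\mu(Q)=\sum_{|a|=s}\int_Q|\partial^ax|^q$ if $x\in\cW$. Then $\mu$ is monotone and superadditive, and $\mu(\Omega)\le1$. Let $P_Qx$ be the $L^2(Q)$ projection of $x$ onto polynomials of degree less than $s$, extended by zero. For $\cB_d$ we take $s=1$. We have
\begin{equation}\label{eq:local}
\|x-P_Qx\|_{L^2(Q)}^2\le C\mu(Q)\,\Lambda(|Q|,\mu(Q)),
\end{equation}
where
\[
\Lambda(a,\mu)=
\begin{cases}
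a^{2\kappa}\mu^{2/q-1}&\text{for $\cW$, and for $\cB_1$ with $s=q=1$},\\
\min\{a^{1/d},\mu^{1/(d-1)}\}&\text{for $\cB_d$, $d\ge2$}.
\end{cases}
\]
For $\cW$, this is the Bramble--Hilbert lemma combined with the Sobolev embedding and scaling. For $\cB_1$, it follows from $|x-P_Qx|\le\mu(Q)$ on $Q$. For $d\ge2$, combine $|x-P_Qx|\le2$ with the Poincar\'e inequalities \cite{AFP}
\[
\|x-P_Qx\|_{L^1(Q)}\le C|Q|^{1/d}\mu(Q),\qquad \|x-P_Qx\|_{L^{d/(d-1)}(Q)}\le C\mu(Q).
\]

We also use the $L^2$-normalized Haar functions $h_I$ on dyadic intervals $I\subset(0,1)$. They satisfy
\begin{equation}\label{eq:haar}
|\langle x,h_I\rangle|\le|I|^{1/2}\,|Dx|(I).
\end{equation}

\section{Defining the reduced system}\label{sec:rom}

The full-order model (FOM) is a single-input system on a Hilbert space $X$,
\begin{equation}\label{eq:fom}
\dot\bx(t)=\bA\bx(t)+\bB u(t),\qquad\bx(0)=0.
\end{equation}
We assume that $\bA$ generates a strongly continuous semigroup with $\|e^{\bA t}\|\le Ke^{-\beta t}$, $\beta>0$. We also assume that $\bB$ is admissible \cite{TW}, which means that
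\[
\Psi w=\int_0^1e^{\bA(1-\tau)}\bB w(\tau)\,d\tau
\]
defines a bounded operator from $L^2(0,1)$ to $X$. This includes all asymptotically stable matrix systems, and it allows boundary control.

The input class $\cU$ consists of all $u:(0,\infty)\to[-1,1]$ with total variation at most $1$ on every open interval of length $1$. The number, times and sizes of the jumps are not prescribed. We extend inputs by zero to negative times.

A \emph{quadratic ROM of order $r$} is a system
\begin{equation}\label{eq:rom}
\begin{aligned}
\dot\bx_r&=\bA_r\bx_r+\bH_r(\bx_r\otimes\bx_r)+\bB_ru,\qquad\bx_r(0)=\bx_{r,0}\in\R^r,\\
\widehat\bx&=\bV_1\bx_r+\bV_2(\bx_r\otimes\bx_r),
\end{aligned}
\end{equation}
whose coefficients and initial state do not depend on $u$. This is the algebraic form used in \cite{PG}, with identity mass matrix, but we do not require the coefficients to come from a projection. The error of the ROM is
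\[
\mathcal E=\sup_{u\in\cU}\ \sup_{t\ge0}\|\bx(t)-\widehat\bx(t)\|.
\]

\noindent\fbox{\parbox{\dimexpr\linewidth-2\fboxsep-2\fboxrule}{Two tasks remain. We must find a manifold that is close to all states of \eqref{eq:fom}, and then find quadratic dynamics that compute suitable coordinates on it from the input alone.}}

\section{Constructing optimal polynomial manifolds}\label{sec:static}

The proof of the sharp rates has three steps. We first factor sparse arrays into products of linear forms. We then apply this factorization to an adaptive approximation scheme. Finally, we prove a matching obstruction.

\subsection{Factoring sparse arrays by interpolation}

For an array $y\in\R^{I\times[k]}$ with $I$ finite, let $b_v(y)$ be the position of the last nonzero entry in row $v$, with $b_v(y)=0$ for a zero row. For $F\in\R^I$, write $(F\odot y)_{v,j}=F_vy_{v,j}$. The next lemma lets all rows share $k$ coordinates, with one more coordinate per row to select its length. Splitting the data into a directory and a shared table is reminiscent of two-level hashing \cite{FKS}.

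\begin{lem}\label{lem:one}
Let $Y$ be a bounded set of arrays with $\sum_vb_v(y)\le k$, and let $\varepsilon>0$. There are a linear map $W:\R^k\to\R^{I\times[k]}$ and continuous maps $F:\R^{I\times[k]}\to\R^I$ and $g:\R^{I\times[k]}\to\R^k$ such that
\[
\|y-F(y)\odot Wg(y)\|\le\varepsilon\qquad(y\in Y).
\]
Moreover, $F_v(y)=0$ exactly when row $v$ of $y$ vanishes.
\end{lem}

\begin{proof}
Fix distinct real nodes $t_{v,j}$, and identify $\R^k$ with the polynomials of degree less than $k$. For $0<\eta<1$, set
\[
(Wg)_{v,j}=\eta^jg(t_{v,j}),\qquad F_v(y)=\max_j\eta^{-j}|y_{v,j}|.
\]
Let $y\in Y$. There are at most $k$ pairs $(v,j)$ with $j\le b_v(y)$, and for each of them $y_{v,j}/(F_v\eta^j)\in[-1,1]$. Let $g^*$ be the Lagrange interpolant of these values at the corresponding nodes. Its coefficients, and its values at all nodes, are bounded independently of $y$ and $\eta$.

The array $F\odot Wg^*$ agrees with $y$ for $j\le b_v(y)$. For $j>b_v(y)$ we have $F_v\eta^j\le\eta\|y\|_\infty$. Hence $\|y-F\odot Wg^*\|\le C\eta$, with $C$ independent of $y$ and $\eta$.

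To obtain a continuous map, let $g(y)$ be the unique minimizer of
\[
\|y-F(y)\odot Wg\|^2+\eta^2\|g\|^2.
\]
The normal equations show that $g(y)$ is continuous in $y$. Comparison with $g^*$ shows that its residual is at most $C'\eta$ on $Y$. Now take $\eta$ small.
\end{proof}

To iterate the lemma, regard the elements of $[k]^p$ as words. For $S\subset[k]^p$ and a word $v$ of length less than $p$, let $b_S(v)$ be the largest $j$ such that $(v,j)$ is a prefix of a word in $S$. Put $b_S(v)=0$ if there is none. We call $S$ \emph{$k$-thin} if
\[
\sum_{v\in[k]^i}b_S(v)\le k\qquad(1\le i<p).
\]
Subsets of $k$-thin sets are $k$-thin.

\begin{lem}\label{lem:tree}
Let $Y\subset\R^{[k]^p}$ be a bounded set of arrays with $k$-thin supports, and let $\varepsilon>0$. There are a homogeneous polynomial map $\Phi:\R^{pk}\to\R^{[k]^p}$ of degree $p$ and a continuous encoder $E$ such that $\|y-\Phi(E(y))\|\le\varepsilon$ on $Y$.
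\end{lem}

\begin{proof}
For $p=1$, use the identity. For $p>1$, apply Lemma~\ref{lem:one} with $I=[k]^{p-1}$ and tolerance $\varepsilon/2$. The arrays $F(y)$, $y\in Y$, form a bounded set and have $k$-thin supports. By induction they are approximated to any tolerance $\varepsilon'$ by a pair $(\Phi',E')$ of degree $p-1$. Set
\[
\Phi(z,g)=\Phi'(z)\odot Wg,\qquad E(y)=\big(E'(F(y)),g(y)\big).
\]
The error is at most $\varepsilon/2+\varepsilon'\sup_Y\|Wg(y)\|$, and this supremum is finite.
\end{proof}

\subsection{Adaptive refinement in $p-1$ rounds}

Birman and Solomyak \cite{BS} obtained optimal nonlinear rates by repeatedly subdividing cubes according to a superadditive set function. We use the same principle. Since each round will cost one polynomial degree, we make only $p-1$ rounds and allow large subdivisions in each.

\begin{prop}\label{prop:upper}
Let $\cK$ be $\cB_d$ or $\cW$, and let $n$ be a power of $2^d$. There are a homogeneous polynomial map $\Phi:\R^r\to L^2(\Omega)$ of degree $p$, with $r\le Cn$, and a continuous map $E:L^2(\Omega)\to\R^r$ such that
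\begin{equation}\label{eq:upper}
\sup_{x\in\cK}\|x-\Phi(E(x))\|^2\le C\sup_{0<\nu\le n}\Lambda\Big(\frac{\max\{1,\nu\}^{1-p}}{n},\frac{\nu}{n}\Big).
\end{equation}
The constants depend only on $p$, $d$, $s$ and $q$.
\end{prop}

\begin{proof}
\emph{Step 1: the approximation.} Fix $x\in\cK$ and put
\[
\nu(Q)=n\mu(Q),\qquad\lambda(Q)=\log_{2^d}\max\{1,\nu(Q)\},\qquad\psi(t)=\max\{0,1-|t-1|\}.
\]
A chain is a sequence $\pi=(Q_1\supset\dots\supset Q_p)$ of dyadic cubes with $|Q_1|=1/n$. Define its depths $\ell_i$ by $|Q_{i+1}|=2^{-d\ell_i}|Q_i|$, and its weight by
\[
w(\pi)=\prod_{i=1}^{p-1}\psi\big(\ell_i-\lambda(Q_i)\big).
\]
For each $Q$, the numbers $\psi(\ell-\lambda(Q))$, $\ell\ge0$, sum to one. At most two of them are nonzero, and for these
\begin{equation}\label{eq:depth}
\max\{1,\nu(Q)\}\le2^{d\ell}\le4^d\max\{1,\nu(Q)\}.
\end{equation}
Summing successively over $Q_p,\dots,Q_1$ and using superadditivity gives
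\begin{equation}\label{eq:weights}
\sum_\pi w(\pi)\one_{Q_p}=1\ \text{ a.e.},\qquad\sum_\pi w(\pi)\mu(Q_p)\le1.
\end{equation}
If $w(\pi)>0$, then \eqref{eq:depth} and monotonicity give
\[
|Q_p|\le n^{-1}\max\{1,\nu(Q_p)\}^{1-p}.
\]

Let $\widetilde x=\sum_\pi w(\pi)P_{Q_p}x$. By pointwise convexity,
\[
\|x-\widetilde x\|^2\le\sum_\pi w(\pi)\|x-P_{Q_p}x\|^2_{L^2(Q_p)}.
\]
The function $\Lambda$ is nondecreasing in its first argument. Thus \eqref{eq:local} and \eqref{eq:weights} bound this sum by the right-hand side of \eqref{eq:upper}.

\emph{Step 2: the support is thin.} Label $Q_1$ by an element of $[n]$. Label $Q_{i+1}$ by its position in a fixed list of all dyadic subcubes of $Q_i$, ordered by decreasing size. Chains then become words.

Let $N_i$ be the number of initial segments $(Q_1,\dots,Q_i)$ of chains of positive weight. Let $M_i$ be the sum of $\nu(Q_i)$ over these segments. Then $N_1=n$, $M_1\le n$ and $M_{i+1}\le2M_i$. By \eqref{eq:depth}, a label that follows such a segment is at most $2\cdot4^d(1+\nu(Q_i))$. The sum of the largest such labels is therefore at most $2\cdot4^d(N_i+M_i)$, and this also bounds $N_{i+1}$. By induction, the chains of positive weight form a $k$-thin subset of $[k]^p$ for some $k\le C_{d,p}n$ that does not depend on $x$.

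\emph{Step 3: the manifold.} Choose orthonormal bases $(e_{Q,a})_a$ of the local polynomial spaces, and set
\[
y^a_\pi=w(\pi)\langle x,e_{Q_p,a}\rangle.
\]
Words that do not label chains receive the value zero. The arrays $y^a$ are uniformly bounded and have $k$-thin supports. Their number depends only on $s$ and $d$, and $\widetilde x=\sum_{a,\pi}y^a_\pi e_{Q_p,a}$ is a fixed linear function of them. Apply Lemma~\ref{lem:tree} to each array, with separate coordinates and a sufficiently small tolerance. This gives $\Phi$.

\emph{Step 4: continuity.} Choose a finite $\varepsilon$-net $(x_i)$ of $\cK$ inside $\cK$. Before encoding $x\in\overline\cK$, replace it by the convex combination of the $x_i$ with weights proportional to $\max\{0,2\varepsilon-\|x-x_i\|\}$. This map is continuous, moves $x$ by at most $2\varepsilon$, and takes values in $\cK$. On the finite-dimensional span of the net, each $\mu(Q)$ is a power of a seminorm and hence continuous. The resulting encoder is thus continuous on $\overline\cK$. Take $\varepsilon$ small and extend the encoder by Tietze's theorem.
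\end{proof}

\subsection{A barrier for polynomial manifolds}

The bound in \cite{BGH} uses the fact that the coordinates of a polynomial map span a small space. We use the same fact for products of $k$ coordinates. R\'onyai, Babai and Ganapathy \cite{RBG} counted exact zero patterns in this way. Our version tolerates a constant relative error in the Euclidean norm.

\begin{lem}\label{lem:lower}
Let $1\le k\le r$, and let $\Phi:\R^r\to\R^N$ be a polynomial map of degree at most $p$. If
\[
N>C_p\,k\,(r/k)^p,\qquad C_p=64e(2e)^p,
\]
then there is a set $S\subset[N]$ of size $2k$ such that $\|\one_S-\Phi(z)\|>\sqrt k/2$ for all $z$.
\end{lem}

\begin{proof}
Suppose that every $S$ of size $2k$ has a point $y=\Phi(z)$ with $\|\one_S-y\|^2\le k/4$. Then $\|y\|^2\le4k$. At most $k$ coordinates of $y$ differ from those of $\one_S$ by more than $1/2$. Hence there is a set $J_S\subset S$ of size $k$ on which $y_i\ge1/2$.

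Let $T(y)$ be the vector with entries $\prod_{i\in J}y_i$, indexed by the $k$-subsets $J$ of $[N]$. For the point $y$ above,
\[
T(y)_{J_S}\ge2^{-k},\qquad\|T(y)\|^2\le\frac{\|y\|^{2k}}{k!}\le(4e)^k.
\]
The map $T\circ\Phi$ has degree at most $pk$. Its image therefore spans a space of dimension at most
\[
\binom{r+pk}{pk}\le\Big(e\Big(1+\frac r{pk}\Big)\Big)^{pk}\le(2er/k)^{pk}.
\]
Let $\Pi$ be the orthogonal projector onto this space, and let $\mathbf e_J$ be the coordinate vectors. Since $T(y)_{J_S}=\langle T(y),\Pi\mathbf e_{J_S}\rangle$, we have $\|\Pi\mathbf e_{J_S}\|^2\ge(16e)^{-k}$. Also $\sum_J\|\Pi\mathbf e_J\|^2=\operatorname{rank}\Pi$. Thus there are at most $(16e)^k(2er/k)^{pk}$ distinct sets $J_S$.

On the other hand, a given $k$-set lies in a fraction $\binom{2k}{k}/\binom Nk$ of all $2k$-sets. The number of distinct sets $J_S$ is therefore at least
\[
\binom Nk\Big/\binom{2k}k\ge\Big(\frac N{4k}\Big)^k.
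\]
Taking $k$th roots gives $N\le C_pk(r/k)^p$, a contradiction.
\end{proof}

\begin{rem}
Lemma~\ref{lem:lower} is sharp up to constants depending on $p$. Let $b=\lceil(N/k)^{1/p}\rceil$, and label $N$ given vectors by words in $[kb]\times[b]^{p-1}$. Every set of at most $k$ such words is $kb$-thin. By Lemma~\ref{lem:tree}, degree-$p$ manifolds of dimension $pkb$ approximate all $k$-term combinations with bounded coefficients arbitrarily well. For quadratic manifolds the dimension is of order $\sqrt{kN}$.
\end{rem}

\subsection{Sharp approximation rates}

We can now prove the first main result.

\begin{thm}\label{thm:static}
Fix $p\ge1$, and let $\cB_d$ and $\cW$ be as in Section~\ref{sec:back}. Then, for all $r\ge1$,
\begin{align*}
\delta_{r,p}(\cB_1)&\asymp r^{-\min\{p/2,\,1\}},\\
\delta_{r,p}(\cB_d)&\asymp r^{-1/(2(d-1)+2/p)}\qquad(d\ge2),\\
\delta_{r,p}(\cW)&\asymp r^{-\min\{p\kappa,\,s/d\}}.
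\end{align*}
The constants depend only on $p$, $d$, $s$ and $q$. The upper bounds hold with homogeneous decoders of degree $p$ and continuous encoders.
\end{thm}

\begin{proof}
\emph{Upper bounds.} For bounded $r$, take $\Phi=0$. Otherwise apply Proposition~\ref{prop:upper} with $n\asymp r$. For $\cW$, and for $\cB_1$ with $s=q=1$, the quantity under the supremum in \eqref{eq:upper} equals
\[
n^{-2s/d}\,\nu^{2/q-1}\max\{1,\nu\}^{-2\kappa(p-1)}.
\]
It is largest at $\nu=1$ or $\nu=n$, where its values are $n^{-2s/d}$ and $n^{-2p\kappa}$.

For $\cB_d$ with $d\ge2$, put $t=n^{1/(d-1+1/p)}$. If $\nu\le t^{1/p}$, then $(\nu/n)^{1/(d-1)}\le1/t$. If $\nu\ge t^{1/p}$, then $(n\nu^{p-1})^{-1/d}\le1/t$. In both cases the quantity under the supremum is at most $1/t$.

\emph{Lower bounds.} Let $1\le k\le r$, and let $N$ be the least $d$th power of an integer that exceeds $C_pk(r/k)^p$. Divide $\Omega$ into $N$ equal cubes. Place in each cube a translated and dilated copy $\chi_i$ of a fixed nonzero $\chi\in C_c^\infty(\Omega)$. Suppose that $a>0$ is such that the class $\cK$ contains
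\[
x_S=a\sum_{i\in S}\chi_i\qquad\text{for all }|S|=2k.
\]
Project a given decoder onto the span of the $\chi_i$, and apply Lemma~\ref{lem:lower} to its coordinates in the orthogonal basis $(a\chi_i)$. This yields
\begin{equation}\label{eq:bumps}
\delta_{r,p}(\cK)\ge c\,a\sqrt{k/N}.
\end{equation}

For $\cW$, and for $\cB_1$ with $s=q=1$, we may take $a=cN^{-s/d}(N/k)^{1/q}$. Then \eqref{eq:bumps} gives the bound $ck^{-s/d}(N/k)^{-\kappa}$. The choice $k=1$ gives $cr^{-p\kappa}$, and $k=r$ gives $cr^{-s/d}$.

For $\cB_d$ with $d\ge2$, put $t=r^{1/(d-1+1/p)}$ and $k=\lceil t^{d-1}\rceil\le r$. Then $N\asymp t^d$, and the variation of $x_S$ is at most $CakN^{-(d-1)/d}\le C'a$. We may thus take $a$ to be a small constant, and \eqref{eq:bumps} gives $ct^{-1/2}$.
\end{proof}

On $\cW$, each additional degree adds $\kappa$ to the exponent until it reaches $s/d$, which is the limit for arbitrary decoders with continuous encoders \cite{DHM}. On $\cB_d$ with $d\ge2$, the exponent increases strictly with $p$, so no fixed degree is best.

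\begin{rem}
The gain requires a nonlinear encoder. Suppose that $E$ is linear and that $\Phi\circ E$ has error $\varepsilon$ on a convex symmetric class $\cK$. For $x\in\cK$, the polynomial $t\mapsto tx-\Phi(tEx)$ has norm at most $\varepsilon$ on $[-1,1]$. Bernstein's inequality at $t=0$ gives $\|x-D\Phi(0)Ex\|\le p\varepsilon$. Hence $\varepsilon\ge\delta_{r,1}(\cK)/p$.
\end{rem}

\subsection{An explicit quadratic manifold}

The small parameter in Lemma~\ref{lem:one} produces very large coordinates. For $\cB_1$ these can be avoided by replacing polynomial interpolation with a Gaussian matrix. The analysis uses a union bound over structured supports, as in model-based compressed sensing \cite{BCDH}.

\begin{alg}[Quadratic manifold for $\cB_1$]\label{alg}
Let $n$ be a power of two, and divide $(0,1)$ into $n$ equal cells. Let $h_{c,\ell,i}$, $i\in[2^\ell]$, be the Haar functions at depth $\ell\ge0$ in cell $c$.
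\begin{enumerate}
\item Draw a matrix $\Gamma$ with independent $N(0,1/m)$ entries, $m=121n$ columns, and rows indexed by $(c,\ell,i)$ with $2^\ell\le n$.
\item For functions $\bar x$ and $F$ that are constant on each cell, and for $g\in\R^m$, define the decoder
\[
\Phi(\bar x,F,g)=\bar x+F\cdot\sum_{c,\ell,i}2^{-\ell}(\Gamma g)_{c,\ell,i}\,h_{c,\ell,i}.
\]
\item To encode $x$, let $\bar x$ consist of its cell averages, and let $\mu_c$ be its variation in cell $c$. Set $F_c=2^{\ell_c}$, where $\ell_c\ge0$ is the least integer with $2^{\ell_c}\ge n\mu_c$.
\item Let $g$ be the minimum-norm solution of
\[
(\Gamma g)_{c,\ell,i}=2^{\ell-\ell_c}\langle x,h_{c,\ell,i}\rangle\qquad(\ell\le\ell_c).
\]
\end{enumerate}
\end{alg}

\begin{prop}
With probability at least $1-e^{-n}$, the $123n$ coordinates in Algorithm~\ref{alg} are well defined for all $x\in\cB_1$ and satisfy
\[
|\bar x|\le1,\qquad1\le F\le n,\qquad\|g\|\le3/n,\qquad\|x-\Phi(\bar x,F,g)\|\le7/n.
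\]
\end{prop}

\begin{proof}
We have $\sum_cF_c\le3n$, so at most $\binom{3n}{n}\le8^n$ sequences $(F_c)$ occur. Fix one. Let $\Gamma_0$ consist of the rows with $\ell\le\ell_c$; there are at most $6n$ of them. For $t\ge1$, let $\Gamma_t$ consist of the rows with $\ell=\ell_c+t$; there are at most $3n2^t$.

An $a\times m$ matrix with independent $N(0,1/m)$ entries has norm at most $1+(\sqrt a+\tau)/\sqrt m$. If $a\le m$, its least singular value is at least $1-(\sqrt a+\tau)/\sqrt m$. Each statement fails with probability at most $e^{-\tau^2/2}$ \cite{DS}. Taking $\tau=3\sqrt{2^tn}$ for $\Gamma_t$, we obtain
\[
\sigma_{\min}(\Gamma_0)\ge1/2,\qquad\|\Gamma_t\|\le2^{1+t/2}\quad(t\ge1).
\]
These bounds hold for all sequences $(F_c)$, except with probability $8^n\sum_{t\ge0}e^{-9\cdot2^tn/2}\le e^{-n}$.

By \eqref{eq:haar}, the coefficients of $x$ at depth $\ell$ in cell $c$ have squared norm at most $2^{-\ell}\mu_c^2/n$. Moreover $\sum_c\mu_c^2/(nF_c)\le n^{-2}$. The right-hand side in step 4 therefore has squared norm at most $2n^{-2}$, so $\|g\|^2\le8n^{-2}$.

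The decoder reproduces the cell averages and all coefficients with $\ell\le\ell_c$. The remaining coefficients of $x$ have squared norm at most $n^{-2}$. Those of the decoded function have squared norm
\[
\sum_{t\ge1}4^{-t}\|\Gamma_tg\|^2\le4\|g\|^2\le32n^{-2}.
\]
The error is at most $(1+\sqrt{32})/n\le7/n$.
\end{proof}

\section{Attaining the optimal rate with quadratic dynamics}\label{sec:dyn}

A ROM has no access to the full state, so it cannot simply apply an encoder. We proceed in two steps. We first show that quadratic dynamics can evaluate any continuous map, using a number of states that is independent of the accuracy. We then show that $O(n)$ filter states determine the weighted input history to accuracy $O(1/n)$.

\subsection{Evaluating continuous maps with a signal generator}

In the next lemma, a fast periodic signal generator visits the terms of a ridge-function expansion one at a time, and a filter averages them. The density argument is standard \cite{LLPS}, and so is the lifting to quadratic form \cite{Gu}. The idea of storing many values in one frequency comes from universal differential equations \cite{Bos}.

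\begin{lem}\label{lem:eval}
Let $Z\subset\R^a$ be compact, let $f:Z\to\R^b$ be continuous, and fix $\zeta_0\in Z$ and $L,\varepsilon>0$. There is a system with $2a+3b+58$ states and a fixed initial state, driven by a signal $\zeta$, with the following properties.
\begin{enumerate}
\item[(i)] Its right-hand side consists of linear and quadratic terms in the state and $\zeta$.
\item[(ii)] For all $L$-Lipschitz signals $\zeta:[0,\infty)\to Z$ with $\zeta(0)=\zeta_0$, the state is uniformly bounded, and a block $y$ of it satisfies $\|y(t)-f(\zeta(t))\|\le\varepsilon$ for all $t\ge0$.
\item[(iii)] All but $b+2$ states form an autonomous subsystem on a periodic orbit. If the other initial values are changed arbitrarily, and $\zeta$ is changed by a continuous signal that tends to zero, then the change in the state tends to zero.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{Step 1: ridge functions.} Choose $\rho>0$ such that $|w\cdot\zeta|\le1$ for $w\in[-\rho,\rho]^a$ and $\zeta\in Z$. The derivatives of $(2+w\cdot\zeta)^{-1}$ with respect to $w$ at $0$ are nonzero multiples of all monomials in $\zeta$. These ridge functions therefore span a dense subspace of $C(Z)$. So there are $M$, $\rho'>0$, $w_i\in[-\rho,\rho]^a$ and $c_i\in[-\rho',\rho']^b$ with
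\[
\Big\|f(\zeta)-\frac1M\sum_{i=1}^M\frac{c_i}{2+w_i\cdot\zeta}\Big\|\le\frac\varepsilon6\qquad(\zeta\in Z).
\]

\emph{Step 2: the generator.} Let $\theta_i=(2i-1)\pi/(2M)$ for $i\in[M]$, and let $\varphi(\theta)=e^{\cos\theta}$. The numbers $\cos\theta_i$ are distinct and algebraic. By the Lindemann--Weierstrass theorem, the numbers $\varphi(\theta_i)$ are linearly independent over $\mathbb Q$. By Kronecker's theorem, the real multiples of $(\varphi(\theta_i))_i$ are dense modulo $2\pi$.

We can thus choose frequencies $\varpi_j$ and $\varpi'_j$ such that
\[
w(\theta)=\big(\rho\cos(\varpi_j\varphi(\theta))\big)_{j\le a},\qquad
c(\theta)=\big(\rho'\cos(\varpi'_j\varphi(\theta))\big)_{j\le b}
\]
are as close as we wish to $w_i$ and $c_i$ at each $\theta_i$. Put $G(\theta,\zeta)=c(\theta)/(2+w(\theta)\cdot\zeta)$. Fix the frequencies so that $M^{-1}\sum_iG(\theta_i,\cdot)$ is within $\varepsilon/3$ of $f$.

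Let $\theta(0)=0$ and
\[
\dot\theta=\alpha_2(1+\eta+\cos2M\theta),\qquad\alpha_2,\eta>0.
\]
This motion on the circle is periodic, with period proportional to $1/\alpha_2$. Its occupation density is proportional to $(1+\eta+\cos2M\theta)^{-1}$. As $\eta\to0$, the occupation measure converges weakly to the uniform measure on the points $\pm\theta_i$. The function $G$ is uniformly continuous and even in $\theta$. Hence we can fix $\eta$ such that the time average $\overline G(\zeta)$ of $G(\theta(t),\zeta)$ is within $\varepsilon/2$ of $f(\zeta)$ on $Z$.

The five functions $\cos\theta$, $\sin\theta$, $\cos2M\theta$, $\sin2M\theta$ and $\varphi(\theta)$ satisfy a polynomial system of degree three. Take as states their $56$ monomials of degree at most three, including the constant. The derivative of each has degree at most five, so it is a quadratic form in these states. Moreover, $\dot\varphi$ is linear in them. We can therefore append the sine and cosine of each $\varpi_j\varphi$ and $\varpi'_j\varphi$, and the system remains quadratic. This generator has $56+2(a+b)$ states, and $w$ and $c$ are linear in them.

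\emph{Step 3: averaging.} Add the equations
\[
\dot\sigma_1=\alpha_3(w\cdot\zeta-\sigma_1),\qquad
\dot\sigma_2=\alpha_3\big(1-(2+\sigma_1)\sigma_2\big),\qquad
\dot y=\alpha_1(c\,\sigma_2-y),
\]
with $\sigma_1(0)=w(0)\cdot\zeta_0$, $\sigma_2(0)=1/(2+\sigma_1(0))$ and $y(0)=f(\zeta_0)$. The constant state supplies the constant term, so (i) holds. Decompose the forcing of $y$ as
\[
c\,\sigma_2=f(\zeta)+(\overline G-f)(\zeta)+\big(G(\theta,\zeta)-\overline G(\zeta)\big)+\big(c\,\sigma_2-G(\theta,\zeta)\big).
\]
We choose the gains in the order $\alpha_1,\alpha_2,\alpha_3$. All estimates are uniform in $t$ and in the signal $\zeta$.

The first term, together with $y(0)$, contributes an exponential average of past values of $f(\zeta)$. For large $\alpha_1$, this is within $\varepsilon/6$ of $f(\zeta(t))$. The second term contributes at most $\varepsilon/2$.

For the third term, split the convolution integral into periods of $\theta$. On each full period, freeze $\zeta$ and the exponential weight; the frozen integral is zero. As $\alpha_2\to\infty$, the sum of the freezing errors tends to zero, by uniform continuity and the exponential decay of the weight. So does the contribution of the incomplete period. Fix $\alpha_2$ to make the total at most $\varepsilon/6$.

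The signal $w\cdot\zeta$ now has a fixed Lipschitz bound $L'$. The first filter gives $|\sigma_1|\le1$, $|\sigma_1-w\cdot\zeta|\le L'/\alpha_3$ and $|\dot\sigma_1|\le L'$. Since $2+\sigma_1\ge1$, the second gives $|\sigma_2-(2+\sigma_1)^{-1}|\le L'/\alpha_3$. For large $\alpha_3$, the fourth term is thus at most $\varepsilon/6$. This proves (ii).

For (iii), the change in $\sigma_1$ solves a stable linear equation whose forcing tends to zero. The perturbed value of $2+\sigma_1$ is then eventually at least $1/2$, so the same reasoning applies to $\sigma_2$, and then to $y$. Each equation is linear in its own variable, so solutions exist for all time.
\end{proof}

\subsection{Storing the input history}

Put $\gamma=\beta/2$. For $u\in\cU$ and $t\in\R$, define the weighted history
\[
v_t(\xi)=\xi\,u(t+\gamma^{-1}\log\xi),\qquad0<\xi<1.
\]
A change of variables gives
\begin{equation}\label{eq:hist}
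\|v_t\|^2=\gamma\int_0^\infty e^{-3\gamma\tau}u(t-\tau)^2\,d\tau.
\end{equation}
Summing the variation of $e^{-\gamma\tau}u(t-\tau)$ over unit intervals shows that $v_t\in C_0\cB_1$. Here $C_0$, like all constants $C$ in the rest of this section, depends only on $\beta$. We also have
\begin{equation}\label{eq:shift}
\int_t^{t+1}|u(\tau+h)-u(\tau)|\,d\tau\le C|h|,
\end{equation}
and hence $\|v_{t+h}-v_t\|^2\le C|h|$.

Recurrent systems are known to store sparse inputs by compressed sensing \cite{CYR}. We need a version for $\cU$ without logarithmic losses. It rests on the theorem of Kashin, Garnaev and Gluskin \cite{Kas,GG}: for $0\le m\le N$, there are $m$ linear functionals on $\R^N$ on whose common kernel
\begin{equation}\label{eq:gg}
\|y\|_2\le C\Big(\frac{\log(2eN/(m+1))}{m+1}\Big)^{1/2}\|y\|_1.
\end{equation}

\begin{lem}\label{lem:store}
For each integer $n\ge1$ there are $m\le Cn$, numbers $\lambda,P,\varepsilon_0>0$, and a bounded measurable $P$-periodic function $g:\R\to\R^m$ with the following property. For $u\in\cU$, let
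\[
\dot z=-\lambda z+g(t)u(t),\quad z(0)=0,\qquad
\omega(t)=\Big(\cos\frac{2\pi t}P,\sin\frac{2\pi t}P\Big),\qquad\zeta=(\omega,z).
\]
There are a compact set $Z$ and a continuous map $D:Z\to C_0\cB_1$ such that, for all $u\in\cU$ and $t\ge0$,
\[
\|\widetilde\zeta-\zeta(t)\|\le\varepsilon_0\quad\Longrightarrow\quad
\widetilde\zeta\in Z\ \text{ and }\ \|D(\widetilde\zeta)-v_t\|\le C/n.
\]
\end{lem}

\begin{proof}
\emph{Step 1: one unit interval.} Let $k$ be a power of two and $x\in4\cB_1$. Measure the mean of $x$ and all Haar coefficients on levels with fewer than $k$ coefficients. For $i\ge0$, the level with $2^ik$ coefficients has $\ell^1$ norm at most $4(2^ik)^{-1/2}$, by \eqref{eq:haar}. On this level, take $\lfloor2^{-i/2}k\rfloor$ measurements from \eqref{eq:gg}. There are at most $5k$ measurements in total. If they all vanish, then
\[
\|x\|\le\frac Ck\sum_{i\ge0}\sqrt{i+1}\,2^{-i/4}\le\frac{C}k.
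\]

Let $J=\lceil\gamma^{-1}\log n\rceil$. For $0\le j\le J$, let $k_j\ge1$ be the least power of two with $k_j\ge ne^{-\gamma j}$. Write the corresponding measurements as $\Theta_jx=\int_0^1\vartheta_jx$, where $\vartheta_j$ is a vector of step functions. By compactness of $4\cB_1$, after doubling $C$ there is $\delta_0>0$ such that, for all $j\le J$,
\begin{equation}\label{eq:robust}
x\in4\cB_1,\quad\|\Theta_jx\|\le\delta_0\quad\Longrightarrow\quad\|x\|\le C/k_j.
\end{equation}

\emph{Step 2: the filters.} Let $u_{t,j}$ be the restriction of $u\one_{(-\infty,t]}$ to $(\lfloor t\rfloor-j,\lfloor t\rfloor-j+1)$, translated to $(0,1)$. Then $u_{t,j}\in2\cB_1$.

For $0\le a\le j\le J$, define a $(j+1)$-periodic function $g_{j,a}$ by
\[
g_{j,a}(a+\tau)=
\begin{cases}
e^{\lambda\tau}\vartheta_j(\tau),&0\le\tau<1,\\
0,&1\le\tau<j+1.
\end{cases}
\]
Stack these functions into $g$, let $z_{j,a}$ be the corresponding blocks of $z$, and put $P=(J+1)!$. Then $m\le5\sum_{j\le J}(j+1)k_j\le Cn$. Extend $z$ by zero to negative times.

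Let $t_0=\lfloor t\rfloor-j$ and $a\equiv t_0\pmod{j+1}$. Variation of constants gives
\[
e^{\lambda(t-t_0)}z_{j,a}(t)=\Theta_ju_{t,j}+\sum_{i\ge1}e^{-\lambda i(j+1)}\Theta_ju_{t,j+i(j+1)}.
\]
Choose $\lambda$ so large that the sum has norm at most $\delta_0/4$ for all $j\le J$, $t$ and $u$.

Consider two pairs $(u,t)$ and $(u',t')$ with $\omega(t)=\omega(t')$ and $\|z(t)-z'(t')\|\le\frac12\delta_0e^{-\lambda(J+1)}$. Then $\|\Theta_j(u_{t,j}-u'_{t',j})\|\le\delta_0$ for $j\le J$. By \eqref{eq:hist} and \eqref{eq:robust},
\[
\|v_t-v'_{t'}\|^2\le C\sum_{j\le J}e^{-3\gamma j}k_j^{-2}+Ce^{-3\gamma J}\le Cn^{-2}.
\]
Both $z(t)$ and $v_t$ have a modulus of continuity in $t$ that is independent of $u$. We may therefore shift $t'$ slightly to align two nearby values of $\omega$. It follows that there is $\delta>0$ such that, for any two pairs,
\begin{equation}\label{eq:observe}
\|\zeta(t)-\zeta'(t')\|\le\delta\quad\Longrightarrow\quad\|v_t-v'_{t'}\|\le C/n.
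\end{equation}

\emph{Step 3: reconstruction.} The set of all values $\zeta(t)$ is bounded. Choose a finite $\delta/4$-net $(\zeta^i)$ in it, and for each $i$ a history $v^i$ that occurs together with $\zeta^i$. Let $\varepsilon_0=\delta/8$, and let $Z$ be the closed $\varepsilon_0$-neighborhood of the set. The open balls of radius $\delta/2$ about the $\zeta^i$ cover $Z$. Take a subordinate partition of unity $(\phi_i)$ and put $D=\sum_i\phi_iv^i$. The claim follows from \eqref{eq:observe} and convexity.
\end{proof}

\subsection{Error guarantee for the quadratic ROM}

Combining the two lemmas with Theorem~\ref{thm:static} gives the second main result.

\begin{thm}\label{thm:dynamic}
Let the FOM \eqref{eq:fom} satisfy the assumptions of Section~\ref{sec:rom}. For every $r\ge1$ there is a quadratic ROM \eqref{eq:rom} of order at most $r$ such that
\[
\sup_{u\in\cU}\ \sup_{t\ge0}\|\bx(t)-\widehat\bx(t)\|\le\frac{C_\beta K\|\Psi\|}{r}.
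\]
It has the following further properties.
\begin{enumerate}
\item[(i)] The data $\bA_r$, $\bH_r$, $\bB_r$ and $\bx_{r,0}$ depend only on $r$ and $\beta$.
\item[(ii)] The reduced trajectories are uniformly bounded over $u\in\cU$.
\item[(iii)] The reduced state consists of an autonomous generator block and a driven block. For $u\in\cU$, any change in the initial value of the driven block has an effect on $\bx_r(t)$ and $\widehat\bx(t)$ that tends to zero.
\end{enumerate}
\end{thm}

\begin{proof}
For $v\in L^2(0,1)$, let $h_v(\tau)=e^{\gamma\tau}v(e^{-\gamma\tau})$ and
\[
Rv=\sum_{j\ge0}e^{\bA j}\,\Psi\big(h_v(j+1-\cdot)\big).
\]
The change of variables in \eqref{eq:hist} and the Cauchy--Schwarz inequality give
\[
\|Rv\|\le K\|\Psi\|\sum_{j\ge0}e^{-2\gamma j}\|h_v\|_{L^2(j,j+1)}\le CK\|\Psi\|\,\|v\|.
\]
Since $h_{v_t}(\tau)=u(t-\tau)$, we have $\bx(t)=Rv_t$. It therefore suffices to approximate $v_t$.

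Fix $n\ge1$. By Theorem~\ref{thm:static} and scaling, there are a homogeneous quadratic map $\Phi:\R^n\to L^2(0,1)$ and a continuous encoder $E$ with error at most $C/n$ on $C_0\cB_1$. Take $g$, $\zeta$, $Z$, $D$ and $\varepsilon_0$ from Lemma~\ref{lem:store}. We build the ROM as a cascade of five parts.

\begin{enumerate}
\item The clock $\omega$, which is a linear oscillator with two states.
\item The input filter $\dot{\bar u}=\alpha(u-\bar u)$ with $\bar u(0)=0$. It satisfies $|\bar u|\le1$ and, by \eqref{eq:shift}, $\|\bar u-u\|_{L^1(t,t+1)}\le C/\alpha$.
\item A system from Lemma~\ref{lem:eval} that is driven by $\omega$ and produces a signal $\widetilde g$. To define it, approximate $g$ in $L^1(0,P)$ by a continuous function of $\omega$, and apply the lemma to that function. In this way $\sup_t\|\widetilde g-g\|_{L^1(t,t+1)}$ can be made arbitrarily small.
\item The filter $\dot{\widetilde z}=-\lambda\widetilde z+\widetilde g\,\bar u$ with $\widetilde z(0)=0$. We have
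\[
\|\widetilde z(t)-z(t)\|\le\int_0^te^{-\lambda(t-\tau)}\big(\|\widetilde g-g\|+\|g\|\,|\bar u-u|\big)(\tau)\,d\tau.
\]
Choose parts 2 and 3 so that this is at most $\varepsilon_0$. The signals $\widetilde\zeta=(\omega,\widetilde z)$ then stay in $Z$. They have a common initial value and a common Lipschitz bound.
\item A system from Lemma~\ref{lem:eval} for $f=E\circ D$, driven by $\widetilde\zeta$, with output $y$. Choose its tolerance so that $\|\Phi(y)-\Phi(f(\widetilde\zeta))\|\le1/n$ at all times.
\end{enumerate}

The input enters only in part 2, and it does so linearly. All other terms are linear or quadratic in the states. With $\widehat\bx=R\Phi(y)$, the cascade thus has the form \eqref{eq:rom}, and its order is at most $C_1n$, where $C_1$ depends only on $\beta$. Moreover,
\[
\|v_t-\Phi(y)\|\le\|v_t-D(\widetilde\zeta)\|+\|D(\widetilde\zeta)-\Phi(E(D(\widetilde\zeta)))\|+\frac1n\le\frac Cn.
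\]
Apply $R$ and take $n=\lfloor r/C_1\rfloor$. If $r<C_1$, the zero model suffices after enlarging $C_\beta$.

Apart from $\beta$, the FOM enters only through $R$, which proves (i). Properties (ii) and (iii) pass along the cascade by Lemma~\ref{lem:eval} and the stability of the two filters. The generator block consists of the clock and the two periodic subsystems.
\end{proof}

\begin{rem}
The bound does not involve the dimension of the FOM, and it transfers to any bounded output operator. We claim no bound on the gains and frequencies in Lemma~\ref{lem:eval}, and no robustness to perturbations of the generator block. The theorem determines what quadratic ROMs of a given order can achieve. It does not assert that this particular ROM is cheap to integrate.
\end{rem}

\section{Results for transport benchmarks}\label{sec:bench}

We now apply the theory to the two equations used as benchmarks in \cite{PG}, before spatial discretization, and to transport in several dimensions.

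\subsection{One-dimensional advection equation}

Consider $\partial_tx+\partial_\xi x=0$ on $(0,1)$, with inflow value $u(t)$ and zero initial state. Here $X=L^2(0,1)$ and $\bx(t)(\xi)=u(t-\xi)$. The assumptions of Section~\ref{sec:rom} hold with $\beta=1$, $K=e$ and $\|\Psi\|=1$. In the lower bounds below, a model of order $r$ is any rule that assigns a trajectory $\bx_r(t)\in\R^r$ to each input, together with a fixed decoder.

\begin{cor}\label{cor:adv}
For the advection equation with inputs in $\cU$, the following hold.
\begin{enumerate}
\item[(i)] The infimum of $\mathcal E$ over quadratic ROMs of order at most $r$ is $\asymp r^{-1}$.
\item[(ii)] Every model of order $r$ with an affine decoder has $\mathcal E\ge cr^{-1/2}$.
\item[(iii)] Suppose that $\bx_r(1)$ depends continuously on the heights of a step input with fixed switching times. Then $\mathcal E\ge1/(2r+2)$, whatever the decoder.
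\end{enumerate}
\end{cor}

\begin{proof}
Every element of $\cB_1$ is the state at time $1$ for some $u\in\cU$: reflect it, and continue the input by its left limit at $1$. Thus (i) and (ii) follow from Theorems~\ref{thm:static} and~\ref{thm:dynamic}.

For (iii) we use the argument of \cite{DHM}. The step functions on $r+1$ equal cells with $L^2$ norm $1/(2r+2)$ form an $r$-dimensional sphere. Their heights have $\ell^1$ norm at most $1/2$, so the sphere lies in $\cB_1$. By the Borsuk--Ulam theorem, two antipodal states on it have the same reduced state. The decoder misses one of them by at least the radius.
\end{proof}

On this benchmark, quadratic models thus attain the best rate available to any model that depends continuously on its input.

\subsection{One-dimensional damped wave equation}

A string with fixed ends and positive constant damping is exponentially stable in the energy space, and an interior point force is an admissible input. Theorem~\ref{thm:dynamic} gives a quadratic ROM with error $O(1/r)$ in the energy norm, for all times and all forces in $\cU$. The constant depends on the damping.

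\subsection{Advection in several dimensions}

Consider $\partial_tx+\partial_{\xi_1}x=0$ on $(0,1)^d$, $d\ge2$. Let the inflow data for $0<t<1$, as a function of $(t,\xi_2,\dots,\xi_d)$, range over $\cB_d$. The states at time $1$ then fill $\cB_d$. By Theorem~\ref{thm:static}, every model of order $r$ with a quadratic decoder has worst-case error at least $cr^{-1/(2d-1)}$, whatever its dynamics. In two dimensions, approximating these states to accuracy $\varepsilon$ takes dimension $\Theta(\varepsilon^{-4})$ with subspaces and $\Theta(\varepsilon^{-3})$ with quadratic manifolds. The square-root saving seen in one dimension does not persist.

\section{Conclusions and future directions}

We determined the approximation rates of polynomial manifolds of every fixed degree on bounded BV classes and on compactly embedded integer-order Sobolev balls with $1\le q\le2$. The upper bounds convert each additional degree into one round of adaptive refinement, and the lower bounds count products of coordinates. For exponentially stable systems with one admissible input in $\cU$, we attained the rate $1/r$ with quadratic dynamics on a quadratic manifold. This rate is optimal for advection.

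Three questions remain. The first is whether Theorem~\ref{thm:dynamic} holds with coefficients of polynomial size, as the static result does in Algorithm~\ref{alg}. The second is whether a Petrov--Galerkin projection can attain the same rate. The third is whether reduced dynamics can attain the static rates for $d\ge2$.

\end{document}
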